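\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{Tm}{Theorem}[section]
\newtheorem{Cr}[Tm]{Corollary}
\newtheorem{re}[Tm]{Remark}
\numberwithin{equation}{section}

\newcommand{\bA}{{\bf A}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bh}{{\bf h}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bz}{{\bf z}}

\begin{document}

\title{Sparse approximation property and a short proof of stable recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Q.~Sun says that $\ell^1$-minimization recovers compressible signals stably when the measurement matrix $\bA$ satisfies
$$\|\bv_s\|_2\le D\|\bA\bv\|_2+\beta\frac{\sigma_s(\bv)}{\sqrt s}\quad\text{for all }\bv,$$
with $\beta<1$. Here $\bv_s$ retains the $s$ largest entries of $\bv$, and $\sigma_s(\bv)=\|\bv-\bv_s\|_1$. We give a short proof of this theorem in its general form, for $\ell^q$-minimization with $0<q\le1$. The usual proofs estimate the error in $\ell^q$ first and need a second stage to reach other norms. We remove that stage by bounding a single quantity that dominates all the relevant norms of the error. The proof uses the hypothesis on $\bA$ once, requires no decomposition into successive blocks, and gives smaller constants.
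\end{abstract}

\section{Introduction}

Let $\bA$ be a real $m\times n$ matrix, and suppose that a signal $\bx\in\mathbb R^n$ is observed through $\bz=\bA\bx+{\bf n}$, where $\|{\bf n}\|_p\le\epsilon$. We are concerned with the distance from $\bx$ to a solution $\bx^*$ of
\begin{equation}\label{min}
\min\|{\bf y}\|_q^q\quad\text{subject to }\|\bA{\bf y}-\bz\|_p\le\epsilon.
\end{equation}
Throughout, $0<q\le1$, $q\le r\le\infty$, $1\le p\le\infty$, $\epsilon\ge0$, and $s\le n$ is a positive integer. We read $1/\infty$ as $0$.

For $S\subset\{1,\ldots,n\}$, we obtain $\bv_S$ from $\bv$ by setting the entries outside $S$ to zero. If $S$ indexes $s$ entries of $\bv$ of largest modulus, we write $\bv_s=\bv_S$ and $\sigma_{s,q}(\bv)=\|\bv_{S^c}\|_q$. The way ties are broken affects none of the norms.

Following Sun \cite{sun}, we say that $\bA$ has the {\em sparse approximation property of order $s$}, with constants $D,\beta>0$, if
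\begin{equation}\label{sap}
\|\bv_s\|_r^q\le D\|\bA\bv\|_p^q+\beta s^{q/r-1}\sigma_{s,q}(\bv)^q
\end{equation}
for every $\bv\in\mathbb R^n$. The main theorem of \cite{sun} derives stable recovery from \eqref{sap} with $\beta<1$. Later proofs and variants can be found in \cite{fr}--\cite{lu}. Our purpose is to give a simpler proof, and it yields the following stronger statement.

\begin{Tm}\label{main}
Let $\bA$ satisfy \eqref{sap} with $D>0$ and $0<\beta<1$, let $\|\bA\bx-\bz\|_p\le\epsilon$, and let $\bx^*$ be any solution of \eqref{min}. Then, for every $t$ with $q\le t\le r$,
\begin{align}
\|\bx^*-\bx\|_t^q\le{}&\frac{2D}{1-\beta}\,s^{q/t-q/r}(2\epsilon)^q\nonumber\\
&+\frac{2(1+\beta)}{1-\beta}\,s^{q/t-1}\sigma_{s,q}(\bx)^q.\label{bound}
\end{align}
\end{Tm}

Since $2\le3+\beta$ and $1+\beta\le(1+\beta)^2$, the choices $t=r$ and $t=q$ give the three estimates of \cite[Theorem 1.1]{sun}.

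\begin{Cr}[Sun]\label{suncor}
Assume the hypotheses of Theorem \ref{main}. If $q<r$, then
\begin{align}
\|\bx^*-\bx\|_r^q\le{}&\frac{(3+\beta)D}{1-\beta}(2\epsilon)^q\nonumber\\
&+\frac{2(1+\beta)^2}{1-\beta}s^{q/r-1}\sigma_{s,q}(\bx)^q,\label{sun1}\\
\|\bx^*-\bx\|_q^q\le{}&\frac{(3+\beta)D}{1-\beta}s^{1-q/r}(2\epsilon)^q\nonumber\\
&+\frac{2(1+\beta)^2}{1-\beta}\sigma_{s,q}(\bx)^q.\label{sun2}
\end{align}
If $q=r$, then
\begin{equation}\label{sun3}
\|\bx^*-\bx\|_q^q\le\frac{2D}{1-\beta}(2\epsilon)^q+\frac{2(1+\beta)}{1-\beta}\sigma_{s,q}(\bx)^q.
\end{equation}
\end{Cr}

The statement in \cite{sun} has $s^{1-q/p}$ where \eqref{sun2} has $s^{1-q/r}$. This is a misprint, as the proof there arrives at $s^{1-q/r}$; see \cite[(A.9)]{sun}. For $p\ge r$ the printed version follows from \eqref{sun2}. For $p<r$ it is false, by Theorem \ref{diff}(iii) below.

The idea of the proof is to attach two numbers to the error $\bh=\bx^*-\bx$,
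\begin{equation}\label{ab}
a=s^{-q/r}\|\bh_s\|_r^q,\qquad b=s^{-1}\sigma_{s,q}(\bh)^q,
\end{equation}
and to estimate $a+b$ in place of a norm of $\bh$. The property \eqref{sap} bounds $a-\beta b$, and the minimality of $\bx^*$ bounds $b-a$. Together these bound $a+b$, which dominates $s^{-q/t}\|\bh\|_t^q$ for all $t\in[q,r]$.

Section \ref{rnsp} compares this argument with earlier ones and credits its ingredients. Section \ref{examples} uses difference matrices to test its sharpness and to settle the misprint. Proofs are deferred to the appendix. The proof of Theorem \ref{main} is Part A there, and it depends on neither of these sections.

\section{Robust null space property and sparse approximation property}\label{rnsp}

For $q=1$ and $\beta<1$, the condition \eqref{sap} is now usually called the {\em $\ell^r$-robust null space property} \cite[Definition 4.21]{fr}, \cite{foucart}. It is customarily imposed on all index sets of size at most $s$. The two forms are equivalent because the $s$ largest entries are the worst case.

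\begin{re}{\rm
For $q<r$, Sun's proof partitions the indices into blocks $S_0,S_1,\ldots$. It applies \eqref{sap} to $S_0$ and obtains an $\ell^q$ estimate. It then applies \eqref{sap} to $S_1$, compares each later block with its predecessor, and sums the resulting bounds.

The simplest earlier proof known to us is that of Foucart and Rauhut \cite[Theorems 4.20, 4.22 and 4.25]{fr}, written for $q=1$; see also the recent exposition \cite[Theorem 4.12]{lu}. It avoids the blocks but still has two stages. The first bounds $\|\bh\|_1$. The second splits $\|\bh\|_t$ by the triangle inequality, estimates $\bh-\bh_s$ by Stechkin's inequality $\|\bh-\bh_s\|_t\le s^{1/t-1}\|\bh\|_1$, applies the hypothesis again to estimate $\bh_s$, and substitutes the result of the first stage. The constants are those of Corollary \ref{suncor}.

Ranjan and Vidyasagar \cite[Section 6.2]{rv} lowered $3+\beta$ to $3$ and $(1+\beta)^2$ to $1+2\beta$ when $q=1$ and $p=r=2$. The corresponding factors in \eqref{bound} are $2$ and $1+\beta$. Chen and Li \cite{cl} treated truncated $\ell^q$-minimization, with an $\ell^r$ bound whose constants depend on the dimension.
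}\end{re}

\begin{re}{\rm
The first stage in \cite{fr} begins by weakening the $\ell^r$-norm in \eqref{sap} to an $\ell^1$-norm, and the second stage has to recover what was given up. We keep the $\ell^r$-norm in the unknown $a$. The same linear calculation then bounds $a+b$, and the whole second stage is replaced by the one line \eqref{dom}, which involves neither the matrix nor the minimization problem.
}\end{re}

\begin{re}{\rm
The individual steps have antecedents. The bound $\|\bA\bh\|_p\le2\epsilon$ and the inequality behind \eqref{cone} are the tube and cone constraints of \cite{crt}. For $r=q$, the linear calculation is that of \cite{sun} and \cite[Theorem 4.20]{fr}. Estimating a tail through its largest entry and its $\ell^1$-norm is the standard proof of Stechkin's inequality, and it is common in recovery bounds such as those of Juditsky and Nemirovski \cite{jn}.

The nearest relatives of \eqref{dom} that we know are the power-sum inequality of Cai and Zhang \cite[Lemma 5.3]{cz} and an observation used by Rudelson and Zhou \cite{rz}: if $\|\bh-\bh_s\|_1\le k\|\bh_s\|_1$, then $\|\bh\|_2^2\le(1+k)\|\bh_s\|_2^2$. Our contribution is the use of the mixed quantity $a+b$, which makes one stage sufficient. None of the cited results is assumed in the proof.
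}\end{re}

\section{Difference matrices and sparse approximation property}\label{examples}

Normalize the two sources of error by
\begin{equation}\label{EF}
E=Ds^{-q/r}(2\epsilon)^q,\qquad F=s^{-1}\sigma_{s,q}(\bx)^q,
\end{equation}
and put
$$U=\frac{E+2\beta F}{1-\beta},\qquad V=\frac{2E+2(1+\beta)F}{1-\beta}.$$
Then $U\le V$, and \eqref{bound} reads $\|\bx^*-\bx\|_t^q\le s^{q/t}V$. The proof contains a slightly finer estimate.

\begin{Cr}\label{fine}
Under the hypotheses of Theorem \ref{main},
\begin{equation}\label{finebound}
\|\bx^*-\bx\|_t^q\le s^{q/t}U^{1-q/t}V^{q/t},\qquad q\le t\le r.
\end{equation}
\end{Cr}

The next theorem shows that \eqref{finebound} can be attained for all $t$ at once, and that the correction made in \eqref{sun2} is necessary.

\begin{Tm}\label{diff}
Let $n>2s$, and let $\bA$ be the $(n-1)\times n$ matrix given by $(\bA\bv)_i=v_i-v_{i+1}$.
\begin{itemize}
\item[(i)] The matrix $\bA$ satisfies \eqref{sap} with
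$$D=s^{q/r}n^{q-q/p},\qquad\beta=\frac{s}{n-s}<1.$$
\item[(ii)] If $n$ is even and $\epsilon=0$, there are a signal $\bx$ and a solution $\bx^*\ne\bx$ of \eqref{min} for which \eqref{finebound}, with these constants, is an equality for every $t\in[q,r]$.
\item[(iii)] If $p<r$, $n=4s$ and $s^{q/p-q/r}>80$, then \eqref{sun2}, with these constants and with $s^{1-q/p}$ in place of $s^{1-q/r}$, fails for some admissible $\bx$, $\bz$ and $\epsilon$.
\end{itemize}
\end{Tm}

\section{Conclusions and final remarks}

Stable recovery under the sparse approximation property reduces to two linear inequalities for the numbers $a$ and $b$. As a result, the constants that \cite{sun} obtained for $q=r$ hold for every $r\ge q$ and in every intermediate norm. The proof uses only that $\bx^*$ is feasible and that $\|\bx^*\|_q\le\|\bx\|_q$.

The converse in \cite[Theorem 1.2]{sun} already has a one-line proof, which we recall for completeness. If $\bz=\bA\bx$ and $\epsilon=\|\bA\bx\|_p$, then $\bx^*={\bf 0}$. Hence a recovery guarantee
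$$\|\bx^*-\bx\|_p^q\le B_1\epsilon^q+B_2s^{q/p-1}\sigma_{s,q}(\bx)^q,$$
valid for all signals and noise levels, implies \eqref{sap} with $r=p$, $D=B_1$ and $\beta=B_2$, even with $\bv$ in place of $\bv_s$ on the left.

\appendix

\subsection{Proof of Theorem \ref{main}}

We may assume that $\bh=\bx^*-\bx\ne{\bf 0}$. Let $T$ and $S$ index $s$ entries of largest modulus of $\bh$ and of $\bx$, respectively. As in \eqref{ab} and \eqref{EF}, write
\begin{align*}
a&=s^{-q/r}\|\bh_T\|_r^q,& b&=s^{-1}\|\bh_{T^c}\|_q^q,\\
E&=Ds^{-q/r}(2\epsilon)^q,& F&=s^{-1}\|\bx_{S^c}\|_q^q.
\end{align*}

The number $a^{1/q}$ is the power mean of order $r$ of the $|h_i|$, $i\in T$. Thus $|h_i|\le a^{1/q}$ for $i\notin T$. Since power means increase with their order, we also have $\|\bh_T\|_t^t\le sa^{t/q}$ for finite $t\in[q,r]$. Summing $|h_i|^t$ over $T$ and over $T^c$ gives
\begin{equation}\label{dom}
s^{-1}\|\bh\|_t^t\le a^{t/q-1}(a+b)\le(a+b)^{t/q}.
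\end{equation}
So $\|\bh\|_t^q\le s^{q/t}(a+b)$. This also holds for $t=r=\infty$, where $\|\bh\|_\infty^q=a$.

Both $\bx$ and $\bx^*$ are feasible, so $\|\bA\bh\|_p\le2\epsilon$, and \eqref{sap} for $\bv=\bh$ gives
\begin{equation}\label{tube}
a-\beta b\le E.
\end{equation}
By the minimality of $\bx^*$ and the triangle inequality for $|\cdot|^q$,
\begin{align*}
0&\ge\|\bx+\bh\|_q^q-\|\bx\|_q^q\\
&\ge\|\bh_{S^c}\|_q^q-\|\bh_S\|_q^q-2\|\bx_{S^c}\|_q^q.
\end{align*}
The choice of $T$ ensures that $\|\bh_{S^c}\|_q^q\ge sb$ and $\|\bh_S\|_q^q\le\|\bh_T\|_q^q\le sa$. Hence
\begin{equation}\label{cone}
b-a\le2F.
\end{equation}
From \eqref{tube} and \eqref{cone},
\begin{align*}
(1-\beta)(a+b)&=2(a-\beta b)+(1+\beta)(b-a)\\
&\le2E+2(1+\beta)F.
\end{align*}
Multiplication by $s^{q/t}/(1-\beta)$ proves \eqref{bound}. \hfill$\square$

\subsection{Proof of Corollary \ref{fine}}

Again we may assume that $\bh\ne{\bf 0}$. The first inequality in \eqref{dom} says that
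$$\|\bh\|_t^q\le s^{q/t}a^{1-q/t}(a+b)^{q/t},$$
and this remains true for $t=r=\infty$. We have shown that $a+b\le V$. Moreover $a\le U$, because
$$(1-\beta)a=(a-\beta b)+\beta(b-a)\le E+2\beta F.$$
This gives \eqref{finebound}. \hfill$\square$

\subsection{Proof of Theorem \ref{diff}}

(i) For $\bv\in\mathbb R^n$, let $\mu=\min_i|v_i|$. Telescoping and H\"older's inequality give
$$\|\bv\|_\infty\le\|\bA\bv\|_1+\mu\le n^{1-1/p}\|\bA\bv\|_p+\mu.$$
Since $\|\bv_s\|_r\le s^{1/r}\|\bv\|_\infty$ and $(n-s)\mu^q\le\sigma_{s,q}(\bv)^q$, we obtain
$$\|\bv_s\|_r^q\le s^{q/r}n^{q-q/p}\|\bA\bv\|_p^q+\frac{s^{q/r}}{n-s}\sigma_{s,q}(\bv)^q.$$

(ii) Write $n=2k$. Let $\bx$ consist of $k$ ones followed by $k$ zeros, and let $\bz=\bA\bx$. The feasible vectors are $\bx-c{\bf 1}$ with $c\in\mathbb R$, where ${\bf 1}=(1,\ldots,1)$. They satisfy
$$\|\bx-c{\bf 1}\|_q^q=k(|1-c|^q+|c|^q)\ge k,$$
so $\bx^*=\bx-{\bf 1}$ is a solution. Here $E=0$ and $F=(k-s)/s$, which gives $U=1$ and $V=n/s$. Both sides of \eqref{finebound} therefore equal $n^{q/t}$.

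(iii) Take $\bx=(s,s-1,\ldots,1,0,\ldots,0)$, $\bz=\bA\bx$ and $\epsilon=\|\bA\bx\|_p=s^{1/p}$. The unique solution of \eqref{min} is $\bx^*={\bf 0}$, and
$$\|\bx^*-\bx\|_q^q=\sum_{j=1}^sj^q\ge\frac{s^{1+q}}{1+q}\ge\frac{s^{1+q}}2.$$
As $\beta=1/3$ and $\sigma_{s,q}(\bx)=0$, the altered right side of \eqref{sun2} equals
$$5s^{q/r}(4s)^{q-q/p}s^{1-q/p}(2s^{1/p})^q\le40\,s^{1+q+q/r-q/p}.$$
This is less than $s^{1+q}/2$ when $s^{q/p-q/r}>80$. Here $q<r$ and $m=4s-1$, so the example also meets the condition $2s\le m\le n$ imposed in \cite{sun}. \hfill$\square$

\end{document}
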